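# The Worst-Case Kernel Degree of Manifold Regularization on Two Separable Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how rich a polynomial kernel must be before manifold regularization of support vector machines can separate two clusters. We consider $n$ points in $[-1,1]^2$. Their classes are the two connected components of a neighborhood graph, and are separated by a line through the origin with a fixed margin $\rho\le 1/2$ in the maximum norm. Max-margin graph cuts solve every such problem with a linear kernel and one label per class. We prove that the worst-case degree needed by manifold regularization is $(\ln n+O(\ln\ln n))/\operatorname{artanh}\rho$. Below this threshold, the method can misclassify almost half of the data for all values of its two regularization parameters. For an RBF kernel of fixed width, we prove a similar threshold, $n^{(1+o(1))\ln\ln n/\operatorname{artanh}\rho}$, on the ratio of these parameters. The lower bounds come from two data sets with repeated points and thin bridges. Their labels are almost opposite, yet their graph regularizers agree exactly on all polynomials of a given degree.

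## 1 INTRODUCTION

Graph-based semi-supervised learning assumes that examples connected in a similarity graph tend to share a label. Two convex methods turn this assumption into a max-margin classifier. Manifold regularization of support vector machines (SVMs) adds a smoothness penalty to the SVM objective (Belkin et al., 2006). Max-margin graph cuts (Kveton et al., 2010) propagate the labels by the harmonic function solution (Zhu et al., 2003) and train an SVM on the result.

Kveton et al. support the second method by a planar example with two clusters. They prove that manifold regularization fails on it with the linear kernel, observe the same for the cubic kernel, and suggest that the argument carries over to other polynomial kernels. With the radial basis function (RBF) kernel, the two methods behave alike on their example.

This paper shows how far the failure extends. For every degree $d$ and margin $\rho\le1/2$, we construct a planar two-cluster problem on which manifold regularization is barely better than guessing. Up to factors polynomial in $d/\rho$, the problem has $e^{d\operatorname{artanh}\rho}$ points, and no smaller problem forces even one error under the best parameters. The same example defeats RBF kernels of fixed width, unless the ratio of the regularization parameters is superpolynomial in the number of points. That bound is also tight, including the leading constant in its exponent.

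The example is a worst case. It has repeated points, thin bridges, and two labeled examples at positions of our choice. We therefore add two variants. In the first, the labeled examples are random, and manifold regularization needs a number of labels proportional to the dimension. In the second, the clusters are rectangular grids with nearly equal edge weights, and the degree must still be $\Omega(1/\rho)$.

Section 2 defines the problems and reviews both methods. Section 3 builds the example, and Section 4 relates it to existing work. The two thresholds are proved in Section 5 and the variants in Section 6.

We write $\mathbf x_i$ for a data point, $y_i\in\{-1,1\}$ for its label, and $x_1,x_2$ for the coordinates of a point $\mathbf x$. The labeled set is $l$. A prediction of zero counts as an error. Throughout, $0<\rho\le1/2$ and
$$\lambda=\operatorname{artanh}\rho\in[\rho,\,1.1\rho].$$

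## 2 TWO-CLUSTER PROBLEMS

A *two-cluster problem* with margin $\rho$ consists of finitely many points in $[-1,1]^2$, possibly repeated, their labels, and a weighted graph. It satisfies three conditions.

1. There is a vector $\mathbf v$ with $\|\mathbf v\|_1=1$ such that $y_i\mathbf v^{\mathsf T}\mathbf x_i\ge\rho$ for all $i$.
2. For some radius $r$, the edges join exactly the pairs at Euclidean distance at most $r$. The weights $w_{ij}$ lie in $[1/2,2]$, and the connected components are the two classes.
3. Each class contains a labeled example.

A method *solves* the problem if it classifies all of its points correctly.

Let $V(f,\mathbf x,y)=\max\{1-yf(\mathbf x),0\}$ be the hinge loss and $\mathcal H_K$ be the reproducing kernel Hilbert space of a kernel $k$. For $\gamma>0$ and $\gamma_u\ge0$, manifold regularization returns the unique solution of
$$\min_{f\in\mathcal H_K}\ \sum_{i\in l}V(f,\mathbf x_i,y_i)+\gamma\|f\|_K^2+\gamma_uE(f),\tag{1}$$
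where the *graph regularizer* is the Laplacian quadratic form
$$E(f)=\sum_{\text{edges }\{i,j\}}w_{ij}\,(f(\mathbf x_i)-f(\mathbf x_j))^2 .$$
A kernel has *degree at most $d$* if all functions in $\mathcal H_K$ are polynomials of degree at most $d$. The space of the *standard* kernel $(1+\mathbf x^{\mathsf T}\mathbf x')^d$ contains all such polynomials.

Max-margin graph cuts solve every two-cluster problem. A random walk from any vertex is absorbed at a labeled vertex of the same class, so the unregularized harmonic function solution equals $y_i$ everywhere. The second stage then minimizes $\sum_iV(f,\mathbf x_i,y_i)+\gamma\|f\|_K^2$, with the sum taken over all points. For the linear kernel and $\gamma<\rho^2$, the function $\mathbf v^{\mathsf T}\mathbf x/\rho$ has an objective value below 1. Hence the minimizer makes no error.

## 3 INVISIBLE BRIDGES

The unlabeled data enter (1) only through the restriction of $E$ to $\mathcal H_K$. In this section, we build a path across the margin that can be removed without changing this restriction. The missing edges are compensated exactly by edges outside the margin.

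### 3.1 A QUADRATURE IDENTITY

Let $T_d$ be the Chebyshev polynomial of degree $d\ge1$ and
$$P_d(t)=T_d\!\left(\frac{1+\rho^2-2t^2}{1-\rho^2}\right).\tag{2}$$
This polynomial is even and has degree $2d$. On $[-\rho,\rho]$, it satisfies $1\le P_d(t)\le P_d(0)=\cosh(2\lambda d)$. Each of the intervals $[-1,-\rho]$ and $[\rho,1]$ splits into $d$ *sweeps*, on which $P_d$ moves monotonically between $-1$ and $1$.

We often use Markov's inequality: a polynomial $p$ of degree at most $q$ satisfies $\max|p'|\le q^2\max|p|$ on $[-1,1]$. Applied to $T_d$, it gives $|P_d'|\le 6d^2$ on the sweeps.

The parameters of the construction are
$$M=100d^2,\qquad r=\frac{2\rho}{M},\qquad m=\lceil 300\,d^3e^{\lambda d}\rceil,\qquad b_j=-\rho+jr .$$

**Lemma 1.** *There are numbers $u_1,\dots,u_{2d}$ and $\tilde u_1,\dots,\tilde u_{2d}$ in $\{t:\rho<|t|<1\}$ such that*
$$\sum_{j=0}^{M-1}p(b_j)+m^2\sum_{i=1}^{2d}p(u_i)\;=\;M\,p(\rho)+m^2\sum_{i=1}^{2d}p(\tilde u_i)\tag{3}$$
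*for all polynomials $p$ of degree less than $2d$. These $4d$ numbers, together with $\pm\rho$ and $\pm1$, are pairwise at least $4r$ apart.*

**Proof:** Let $u_i$ be the roots of $U=P_d-1/2$. There is one in each sweep. Define
$$\Psi(z)=\exp\Bigg[\frac1{m^2}\sum_{j=0}^{M-1}\int_{b_j}^{\rho}\frac{ds}{z-s}\Bigg]=\prod_{j=0}^{M-1}\Big(\frac{z-b_j}{z-\rho}\Big)^{1/m^2}.$$
This function is analytic outside $[-\rho,\rho]$ and equals 1 at infinity. Therefore
$$U(z)(\Psi(z)-1)=R(z)+O(1/z)\qquad(z\to\infty)$$
for a real polynomial $R$ of degree less than $2d$.

First, we show that $R$ is small. Let $\delta=1/(4d^2)$ and let $\Gamma$ be the curve at distance $\delta$ from $[-1,1]$. Its length is less than $2\pi$. For $t\in[-1,1]$,
$$R(t)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{U(z)(\Psi(z)-1)}{z-t}\,dz,$$
because the $O(1/z)$ term integrates to zero when the contour is moved to infinity. Taylor's formula and repeated use of Markov's inequality give
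$$|U(z)|\le e^{4d^2\delta}\max_{[-1,1]}|U|\le5e^{2\lambda d}\qquad(z\in\Gamma).$$
On $\Gamma$, the exponent in $\Psi$ has modulus at most $M/(m^2\delta)\le1$. Hence $|\Psi-1|\le2M/(m^2\delta)$, and
$$|R(t)|\le\frac{10Me^{2\lambda d}}{m^2\delta^2}=\frac{16000\,d^6e^{2\lambda d}}{m^2}<\frac14 .$$

Now let $\tilde U=U+R+1=P_d+1/2+R$. It is positive at one end of each sweep and negative at the other. So each sweep contains a root $\tilde u_i$, and these are all $2d$ roots of $\tilde U$.

The value of $P_d$ is $\pm1$ at the ends of a sweep, $1/2$ at $u_i$, and between $-3/4$ and $-1/4$ at $\tilde u_i$. These values differ by at least $1/4$. Thus the points are at least $1/(24d^2)\ge4r$ apart. The points $\pm\rho$ are $Mr$ apart.

Finally, $\tilde U=U\Psi+O(1)$ at infinity, and so $\ln(\tilde U/U)=\ln\Psi+O(z^{-2d})$. Comparing the coefficients of $z^{-q}$ yields
$$\sum_i\tilde u_i^{\,q}-\sum_iu_i^q=\frac1{m^2}\Big[\sum_jb_j^q-M\rho^q\Big]\qquad(1\le q<2d).$$
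This is (3) for $p(t)=t^q$. For $p=1$, both sides of (3) equal $M+2dm^2$. ∎

### 3.2 TWO PROBLEMS WITH ONE REGULARIZER

All weights in (3) are integers, so both sides can be realized by unweighted edges. We do this by a *switch* on the top side of the square. Its *fixed* points are:

- $m$ copies of each point $(u_i,1)$ and $(\tilde u_i,1)$;
- one copy of each point $(\pm\rho,1)$;
- two points $(t,1-r)$ and $(t,1-2r)$ below each of these locations $(t,1)$.

Its *movable* points depend on its state.

- A *closed* switch has $m$ copies of each $(u_i+r,1)$, and the bridge $(b_1,1),\dots,(b_{M-1},1)$.
- An *open* switch has $m$ copies of each $(\tilde u_i+r,1)$, and $M$ copies of $(\rho+r,1)$.

Join the points at distance at most $r$ by edges of weight 1. By the separation in Lemma 1, every edge at a movable point either has length zero or is horizontal with length $r$. Put
$$p(t)=\big(f(t+r,1)-f(t,1)\big)^2 .\tag{4}$$
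The edges at movable points contribute the left side of (3) to $E(f)$ when the switch is closed, and the right side when it is open.

**Lemma 2.** *For every $d\ge1$ and $\eta\in(0,1)$, there are two two-cluster problems with margin $\rho$, unit weights, and at most*
$$n_0=\frac{C_0\,d^4e^{\lambda d}}{\eta\rho^2}$$
*points, where $C_0$ is an absolute constant, that have the following properties.*

*(a) Both have the same two labeled examples, a positive one at $\mathbf a$ and a negative one at $-\mathbf a$. Each problem is preserved by negating all points and labels. Swapping the coordinates maps one problem to the other.*

*(b) At least a fraction $1-\eta$ of the points belong to both problems and have opposite labels in them.*

*(c) Their graph regularizers satisfy $E_1(f)=E_2(f)$ for all polynomials $f$ of degree at most $d$.*

**Proof:** Negation and the swap of coordinates generate a group of four symmetries. The images of the top switch under this group give one switch on each side of the square. We add three kinds of fixed points, choosing all of them invariant under the group.

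- The *frame* is the part of the boundary of $[-1+2r,1-2r]^2$ where $|x_1|,|x_2|\ge\rho$. It has one piece in each quadrant. We sample it with spacing at most $r$, including its corners and endpoints. Let $\mathbf a=(1-2r,1-2r)$.
- The two *blocks* are a regular $G\times G$ grid on $[-0.9,-0.6]\times[0.6,0.9]$ and its negative, where $G=\lceil0.3/r\rceil+1$. All their sites have the same multiplicity.
- Each block is joined to the nearest corner of the frame by a segment of the line $x_2=-x_1$, sampled with spacing at most $r$.

These points are at least $2r$ away from the sides of the square, so they are not adjacent to movable points. Every switch stops at least $3r$ before the ends of its side. Thus its movable points are not adjacent to another switch either.

The fixed points of each quadrant form a connected set. Fixed points in different quadrants are at least $2\rho>r$ apart.

In problem 1, we close the left and right switches and open the other two. All points satisfy $|x_1|\ge\rho$, and the components are the classes $y=\operatorname{sgn}x_1$. In problem 2, we close the top and bottom switches instead, and $y=\operatorname{sgn}x_2$. This proves (a).

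There are $O(d^4e^{\lambda d}+d^2/\rho)$ points outside the blocks, and the blocks have $O(d^4/\rho^2)$ sites. Choose the smallest multiplicity for which the blocks hold at least a fraction $1-\eta$ of the points. This gives the size bound. It also gives (b), since $x_1$ and $x_2$ have opposite signs on the blocks.

The edges between fixed points are the same in both problems. If $f$ has degree at most $d$, then (4) has degree at most $2d-2$. By Lemma 1, the contribution of each switch does not depend on its state. This proves (c). ∎

The two problems differ only in edges of length $0$ or $r$. Therefore (c) also holds when the weights are any function of the distance, such as the Gaussian weights of Kveton et al. (2010).

## 4 EXISTING WORK

Our results connect two lines of work: the limits of Laplacian regularization, and lower bounds based on polynomials and moments.

### 4.1 LIMITS OF LAPLACIAN REGULARIZATION

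The closest result is in Section 4.3 of Kveton et al. (2010), and it also appears in the thesis of Valko (2011). On their data, the graph regularizer of a linear function is a multiple of its squared norm, and so carries no information about the clusters. The idea of making the restricted regularizer uninformative is theirs. We are not aware of an earlier proof for higher degrees, or of a bound on the degree at which the failure stops.

A different failure occurs when the function class is unrestricted. With few labels and many unlabeled points, the solution becomes nearly constant, with spikes at the labeled examples (Nadler et al., 2009; Calder et al., 2020). Cabannes et al. (2021) avoid this by working in a space of smooth functions. Our example shows a cost of such a restriction, because the unrestricted solution is exact on it.

Lafferty and Wasserman (2007), Niyogi (2013), and Mey et al. (2020) study the statistical gains of manifold methods over supervised learning. We compare two methods that receive the same graph.

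### 4.2 POLYNOMIALS AND MOMENTS

The rate $e^{-\lambda d}$ for approximating the sign function on $[-1,-\rho]\cup[\rho,1]$ is known, and Eremenko and Yuditskii (2007) give precise asymptotics. Our upper bounds are applications of this rate. Its optimality does not imply our lower bounds. Manifold regularization needs only the correct signs, and a linear function already has them.

Daniely et al. (2014) use low-degree polynomials to prove lower bounds for kernel methods under label noise. Distributions with matching moments are a standard tool for statistical query lower bounds (Diakonikolas et al., 2017; Dagan and Feldman, 2020). In our setting, the labels are noiseless, and the match must be realized by the edges of a neighborhood graph. Taking the nodes in Lemma 1 from the polynomial part of a Laurent series follows the construction of equal-weight quadratures by Chebyshev (1874).

## 5 THEORETICAL ANALYSIS

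In this section, we show that the example is essentially optimal, first for polynomial kernels and then for RBF kernels.

### 5.1 POLYNOMIAL KERNELS

We start with a sufficient condition for success. In the upper bounds, $r$ is the radius of an arbitrary problem and $\bar r=\min\{r,1\}$.

**Lemma 3.** *Consider a two-cluster problem with at most $n$ points. Suppose that $f^\circ\in\mathcal H_K$ satisfies $y_if^\circ(\mathbf x_i)\ge1$ for all $i$, and changes by at most $\bar r/(20n)$ along each edge. Then (1) solves the problem when $\gamma_u=1$ and $\gamma\le1/(16n\|f^\circ\|_K^2)$.*

**Proof:** Let $H$ be the larger of 1 and the maximum number of edges on a shortest path. Clearly $H\le n$. The vertices at even positions of a shortest path are pairwise more than $r$ apart. The discs of radius $\bar r/2$ around them are disjoint and lie in a square of area 9. Hence $H\le24/\bar r^2$.

The total edge weight is at most $n^2$, so $E(f^\circ)\le\bar r^2/400\le1/(16H)$. The objective value of $f^\circ$, and thus of the solution $f$, is at most $1/(8H)$. In particular, $y_jf(\mathbf x_j)\ge7/8$ for all labeled $j$. If $i$ is in the class of $j$, the Cauchy–Schwarz inequality along a shortest path gives
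$$|f(\mathbf x_i)-f(\mathbf x_j)|\le\sqrt{2HE(f)}\le1/2 .$$
Therefore $y_if(\mathbf x_i)>0$. ∎

The polynomial (2) also yields a suitable $f^\circ$.

**Lemma 4.** *For every $d\ge3$, there is an odd polynomial $S$ of degree at most $d$ that increases from 0 to 1 on $[0,\rho]$ and satisfies $|S'|\le12d^2e^{-\lambda d}/\rho$ on $[\rho,1]$.*

**Proof:** Let $j=\lfloor(d-1)/2\rfloor$, $I=\int_0^\rho P_j$, and $S(t)=I^{-1}\int_0^tP_j$. Then $|S'|\le1/I$ on $[\rho,1]$. Since $e^{2\lambda}\le3$, we have $P_j(0)\ge e^{\lambda d}/6$. By Markov's inequality, $P_j\ge P_j(0)/2$ on $[0,\rho/d^2]$. As $P_j$ is positive on $[0,\rho]$, it follows that $I\ge\rho e^{\lambda d}/(12d^2)$. ∎

Let $d^\ast(n,\rho)$ be the smallest degree for which manifold regularization with the standard kernel solves every two-cluster problem with margin $\rho$ and at most $n$ points. The parameters $\gamma$ and $\gamma_u$ may be chosen separately for each problem.

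**Proposition 1.** *Let $d\ge1$ and $\eta\in(0,1)$.*

*(a) For every kernel of degree at most $d$, and all $\gamma$ and $\gamma_u$, manifold regularization misclassifies at least a fraction $(1-\eta)/2$ of the points in one of the problems of Lemma 2. For the standard kernels of degree at most $d$, this happens in both problems.*

*(b) If $2\le n\le\rho e^{\lambda d}/(500d^2)$, then the standard kernel of degree $d$, with $\gamma_u=1$ and sufficiently small $\gamma$, solves every two-cluster problem with margin $\rho$ and at most $n$ points.*

*Consequently, for $n\ge3$,*
$$d^\ast(n,\rho)=\frac{\ln n+O\big(\ln\ln n+\ln(1/\rho)\big)}{\operatorname{artanh}\rho}.$$

**Proof:** By Lemma 2, the objective (1) is the same in both problems, and so is its solution. Each point of the blocks is then misclassified in at least one problem, and the two error rates sum to at least $1-\eta$. The standard kernels are invariant under the swap of coordinates, so their two error rates are equal. This proves (a).

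The assumption in (b) implies $d\ge3$, and Lemma 4 gives $|S'|\le1/(40n)$ on $[\rho,1]$. Note that $\rho\le y_i\mathbf v^{\mathsf T}\mathbf x_i\le1$, and that $\mathbf v^{\mathsf T}\mathbf x$ changes by at most $\bar r$ along an edge. Hence $f^\circ(\mathbf x)=2S(\mathbf v^{\mathsf T}\mathbf x)$ satisfies Lemma 3.

The formula for $d^\ast$ follows by taking logarithms in the assumption of (b), and in the condition $n_0\le n$ with $\eta=1/2$. ∎

For the standard kernels, the solution on our example is odd and symmetric in its two coordinates. Thus it vanishes on the line $x_2=-x_1$. This line is the boundary of the supervised linear SVM, and it passes through the centers of both blocks. The behavior that Kveton et al. proved for $d=1$ therefore occurs at every degree, even at margin $1/2$. On any single problem, however, it disappears once the degree is large enough.

### 5.2 RBF KERNELS

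Now let $k(\mathbf x,\mathbf x')=\exp[-\|\mathbf x-\mathbf x'\|_2^2/(2\sigma^2)]$. This kernel can interpolate any data, so the relevant quantity is the ratio $\kappa=\gamma_u/\gamma$.

We fix $\rho$, $\eta\in(0,1/2)$, and an upper bound on $\sigma$. The notation $X\lesssim Y$ means $X\le C^dY$, where $C$ depends only on these three numbers. In particular, $n_0\lesssim1$. Let $\Lambda=\sigma^2d$. When $\Lambda$ is large, so is $d$.

**Lemma 5.** *If $\Lambda$ is sufficiently large and $\kappa\le\Lambda^{(1-\eta/2)d}$, then manifold regularization with the RBF kernel misclassifies at least a fraction $1/2-\eta$ of the points in each problem of Lemma 2.*

**Proof:** We show that the two regularizers are close, that the two solutions are close, and that the solutions are rarely near zero on the blocks.

*Step 1.* Let $\partial$ be the derivative along either coordinate. The representer of $f\mapsto\partial^qf(\mathbf x)$ has squared norm $(2q-1)!!\,\sigma^{-2q}\le2^qq!\,\sigma^{-2q}$. Thus
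$$\frac{|\partial^qf(\mathbf x)|}{q!}\le\frac{(2/\sigma^2)^{q/2}}{\sqrt{q!}}\,\|f\|_K .\tag{5}$$
By the Leibniz rule and $q!\,(2d-q)!\ge(d!)^2$, the function (4) satisfies $|p^{(2d)}|/(2d)!\lesssim\Lambda^{-d}\|f\|_K^2$. On $[-1,1]$, the same bound applies to the difference between $p$ and its Taylor polynomial of degree $2d-1$ at zero. The identity (3) is exact for this polynomial, and its total weight is $2M+4dm^2\lesssim1$. Summing over the four switches,
$$|E_1(f)-E_2(f)|\lesssim\Lambda^{-d}\|f\|_K^2 .$$

Put $Q_s(f)=\|f\|_K^2+\kappa E_s(f)$, and write $Q_s(f,g)$ for the associated bilinear form. By polarization,
$$|Q_1(f,g)-Q_2(f,g)|\le\xi\,\|f\|_K\|g\|_K,\qquad \xi\lesssim\Lambda^{-\eta d/2}.\tag{6}$$
For large $\Lambda$, we have $\xi\le1$.

*Step 2.* Let $f_1,f_2$ be the solutions, $g=f_1-f_2$, and $A=|f_1(\mathbf a)|$. By symmetry and uniqueness, both solutions are odd and have the same error rate.

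The function $f_1$ minimizes $Q_1$ among the functions with its values at $\pm\mathbf a$. One such function is a multiple of $k(\mathbf a,\cdot)-k(-\mathbf a,\cdot)$ with norm $O(A)$. Since $E_s(f)\le2n_0^2\|f\|_K^2$ for all $f$, we obtain
$$\|f_1\|_K^2\le Q_1(f_1)\lesssim(1+\kappa)A^2 .\tag{7}$$
If $A=0$, then $f_1=0$ and all points are misclassified. So assume $A>0$.

The two objectives contain the same convex loss. Adding their first-order optimality conditions gives $Q_2(f_2,g)\ge Q_1(f_1,g)$. Together with (6), this yields
$$Q_2(g)\le Q_2(f_1,g)-Q_1(f_1,g)\le\xi\|f_1\|_K\sqrt{Q_2(g)} .$$
Hence $Q_2(g)\le\xi^2\|f_1\|_K^2$, and $Q_1(g)\le2Q_2(g)$ by (6). Since $(1+\kappa)E_s\le2n_0^2Q_s$, the bound (7) implies $E_s(g)\lesssim\xi^2A^2$ for $s=1,2$.

A point $\mathbf x$ of a block is connected to $\mathbf a$ in one problem and to $-\mathbf a$ in the other. Since $g$ is odd, the Cauchy–Schwarz inequality along these two paths gives
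$$2|g(\mathbf x)|\le|g(\mathbf x)-g(\mathbf a)|+|g(\mathbf x)-g(-\mathbf a)|\lesssim\xi A .$$
Call a site of a block *good* if it is classified correctly in both problems. At such a site, $f_1$ and $f_2$ have opposite signs, and therefore $|f_1(\mathbf x)|\le|g(\mathbf x)|\lesssim\xi A$.

*Step 3.* Suppose that at least a fraction $\eta$ of the sites of one block are good. Then at least $\eta G/2$ of its rows contain at least $\eta G/2$ good sites each. Since $G\ge30d^2$ and $d$ is large, we can select $d$ of these rows, and $d$ good sites in each, with spacing at least $\eta/(20d)$ in both selections.

For $d$ nodes in $[-1,1]$ with this spacing, the absolute values of the Lagrange basis polynomials on $[-1,1]$ sum to at most
$$\sum_{j=1}^d\frac{(40d/\eta)^{d-1}}{(j-1)!\,(d-j)!}\lesssim1 .$$
By (5) and (7), the interpolation remainder of $f_1$ along a horizontal or vertical line in the square is at most
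$$2^d\sup\frac{|\partial^df_1|}{d!}\lesssim\Lambda^{-d/2}\|f_1\|_K\lesssim\Lambda^{-\eta d/4}A .$$
Interpolate along each selected row, and then along the vertical line through $\mathbf a$. The result is $A\lesssim\Lambda^{-\eta d/4}A$, which is false for large $\Lambda$.

Thus less than a fraction $\eta$ of the sites are good. The two equal error rates sum to at least $(1-\eta)^2\ge1-2\eta$. ∎

The next lemma shows that a slightly larger ratio is enough.

**Lemma 6.** *Let $\Lambda\to\infty$ and $n\le\rho e^{\lambda d}/(1000d^2)$. For every two-cluster problem with margin $\rho$ and at most $n$ points, the RBF space contains a function $f^\circ$ that satisfies Lemma 3 and has $\|f^\circ\|_K^2\le\Lambda^{(1+o(1))d}$. The bound is uniform over the problems.*

**Proof:** Let $J=\lceil d/\sqrt{\ln\Lambda}\,\rceil=o(d)$, $z=\|\mathbf x\|_2^2/(2\sigma^2)$, and
$$\chi(\mathbf x)=e^{-z}\sum_{j=0}^J\frac{z^j}{j!},\qquad f^\circ(\mathbf x)=2\chi(\mathbf x)\,S(\mathbf v^{\mathsf T}\mathbf x),$$
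with $S$ from Lemma 4. We have $0<\chi\le\chi(\mathbf 0)=1$ and $d\chi/dz=-e^{-z}z^J/J!$. On the square, $z\le\sigma^{-2}\le d$, and so
$$\|\nabla\chi\|_2\le2d\Big(\frac{e}{\sigma^2J}\Big)^J\le e^{-(1-o(1))d\sqrt{\ln\Lambda}}=o(1/n).$$
The factor $2S(\mathbf v^{\mathsf T}\mathbf x)$ is bounded by 4 and changes by at most $\bar r/(40n)$ along an edge. Edges have length at most $3\bar r$. Hence $f^\circ$ satisfies Lemma 3.

A function $e^{-z}\sum_{i,j}c_{ij}x_1^ix_2^j$ has squared norm $\sum_{i,j}c_{ij}^2\,i!\,j!\,\sigma^{2(i+j)}$ (Steinwart et al., 2006). For $f^\circ$, the total degree is at most $d'=d+2J$, so each factor $i!\,j!\,\sigma^{2(i+j)}$ is at most $(\sigma^2d')^{d'}=\Lambda^{(1+o(1))d}$.

Since $|S|\le2$ on $[-1,1]$, its Chebyshev expansion shows that the absolute values of its coefficients sum to $\lesssim1$. Together with $\|\mathbf v\|_1=1$, this gives $\sum_{i,j}|c_{ij}|\lesssim e^{1/\sigma^2}\lesssim1$. The norm bound follows. ∎

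The two lemmas locate the threshold.

**Proposition 2.** *Fix $\rho$ and $\eta\in(0,1/2)$. Let the width $\sigma=\sigma(n)$ be bounded and satisfy $\sigma^2\ln n\to\infty$. Define*
$$\tau_n=\frac{\ln n\cdot\ln(\sigma^2\ln n)}{\operatorname{artanh}\rho}.$$
*For all sufficiently large $n$, manifold regularization with the RBF kernel behaves as follows on two-cluster problems with margin $\rho$ and at most $n$ points.*

*(a) There is a problem on which it misclassifies at least a fraction $1/2-\eta$ of the points whenever $\gamma_u/\gamma\le e^{(1-\eta)\tau_n}$.*

*(b) It solves every problem when $\gamma_u=1$ and $\gamma_u/\gamma\ge e^{(1+\eta)\tau_n}$.*

**Proof:** For (a), apply Lemma 5 with the largest $d$ such that $n_0\le n$. For (b), apply Lemmas 3 and 6 with the smallest $d$ allowed by Lemma 6. In both cases, $d=(1+o(1))\ln n/\lambda$. So $\Lambda\to\infty$, $d\ln\Lambda=(1+o(1))\tau_n$, and $\ln(16n)=o(\tau_n)$. ∎

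For a fixed width, the threshold is $n^{(1+o(1))\ln\ln n/\lambda}$. Thus no ratio polynomial in $n$ lets the RBF kernel match, in the worst case, what max-margin graph cuts achieve with the linear kernel.

## 6 FURTHER EXAMPLES

This section has two parts. The first removes our control over the labeled examples. The second removes the repeated points and thin bridges.

### 6.1 RANDOM LABELED EXAMPLES

In the plane, a few random labels reveal which of the two problems is being solved. In higher dimensions, they do not.

**Proposition 3.** *For all $d,h\ge1$ and $\eta\in(0,1)$, there are $2^h$ data sets in $\mathbb R^{2h}$ with $O(hn_0)$ points each. In each of them, the classes have equal sizes, are the components of an unweighted neighborhood graph, and satisfy $\rho\le y_i\mathbf v^{\mathsf T}\mathbf x_i\le1$ for some $\mathbf v$ with $\|\mathbf v\|_2^2=h$. When $n_l\ge1$ labeled examples are drawn independently and uniformly from the data, the following holds.*

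*(a) Any method that uses only the labeled examples and the values of $E$ on polynomials of degree at most $d$ has expected error at least $(1-\eta)(1-n_l/h)/2$ on one of the data sets.*

*(b) Max-margin graph cuts with the unregularized harmonic solution, the linear kernel, and $\gamma<\rho^2/h$ make no error with probability at least $1-2^{1-n_l}$.*

**Proof:** For $\mathbf s\in\{1,2\}^h$, place problem $s_j$ of Lemma 2 in the $j$-th of $h$ orthogonal coordinate planes. Let $\mathbf a_j$ be the copy of $\mathbf a$ in that plane. Sample the segments $[\mathbf a_j,\mathbf a_{j+1}]$ with spacing at most $r$ and add the points to the positive class. Add their negatives to the negative class. These are $O(1/r)$ new points per plane, and we raise the multiplicity of the blocks so that they still hold at least a fraction $1-\eta$ of the data. The vector $\mathbf v$ has a 1 in coordinate $s_j$ of each plane and zeros elsewhere.

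Points in different planes are more than $r$ apart. The positive segments have nonnegative coordinates, while every negative example has a coordinate below $-r$. The symmetric statement holds for the negative segments. Thus the components are the two classes.

Every movable point has a coordinate $\pm1$, so it is not adjacent to any of the new points. By Lemma 2, the restriction of $E$ does not depend on $\mathbf s$.

Let $\mathbf s$ be uniform. All planes contain the same number of points, so the set of planes that receive a label is independent of $\mathbf s$. Given the labeled examples, $s_j$ remains uniform in the other planes, of which there are at least $h-n_l$. Each point of their blocks is misclassified with probability at least $1/2$. This proves (a).

Both classes receive a label with probability $1-2^{1-n_l}$, and then the argument of Section 2 proves (b). ∎

Part (a) covers every loss function and every kernel of degree at most $d$ that is chosen without the unlabeled data. It also covers tuning on a validation set, as long as its labels are counted in $n_l$. On these data, manifold regularization needs $\Omega(h)$ labels. Supervised learning of a linear classifier reaches any fixed error with the same order of labels.

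### 6.2 RECTANGULAR GRIDS

The last example has the shape of the synthetic problem of Kveton et al. (2010). Let $T=\{j/N:|j|\le N\}$ and $r=1/N$. For $s\in\{1,2\}$, the data are the points of $T^2$ with $|x_s|\ge\rho$, and their labels are $\operatorname{sgn}x_s$. The labeled examples are $\pm(1,1)$.

**Proposition 4.** *Let $0<\eta\le1/2$, $1\le d\le\eta/(36\rho)$, and $N\ge\max\{64d^4,2/\rho\}$. Both problems have edge weights in $[1-\eta,1+\eta]$ for which their regularizers agree, on polynomials of degree at most $d$, with the regularizer of the full unweighted grid $T^2$. For every kernel of degree at most $d$, and all $\gamma$ and $\gamma_u$, manifold regularization misclassifies at least a fifth of the points in one of these problems.*

**Proof:** Let $p$ have degree less than $2d$, and put $I=\int_{-1}^1|p|$. The trigonometric polynomial $p(\cos\theta)\sin\theta$ has degree at most $2d$ and vanishes at $0$ and $\pi$. Let $A$ be its maximum modulus. By Bernstein's inequality, its derivative is bounded by $2dA$. Its absolute integral over $[0,\pi]$ is $I$, and so $I\ge A/(2d)$. Hence $|p|\le3dI$ on $[-1/2,1/2]$.

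Markov's inequality gives $\max|p|\le8d^2I$ and $\max|p'|\le32d^4I$ on $[-1,1]$. Let $T'=T\setminus\{1\}$. The Riemann sum $N^{-1}\sum_{T'}|p|$ differs from $I$ by at most $\max|p'|/N\le I/2$. Therefore every set $B\subset T\cap[-1/2,1/2]$ with $|B|\le3\rho N$ satisfies
$$\sum_B|p|\le18\rho d\sum_{T'}|p|\le\frac\eta2\sum_{T'}|p|,\qquad\text{and so}\qquad\Big|\sum_Bp\Big|\le\eta\sum_{T'\setminus B}|p| .$$
By the Hahn–Banach theorem, there are $c_t\in[-\eta,\eta]$ such that $\sum_Bp=\sum_{t\in T'\setminus B}c_tp(t)$ for all such $p$. Set $c_1=0$.

Take $s=1$. In the full grid, consider the horizontal edges of one row, or the vertical edges between two consecutive rows. Index them by the smallest first coordinate $t$ of their endpoints. For a polynomial $f$ of degree at most $d$, the squared increment along edge $t$ is a polynomial in $t$ of degree at most $2d-2$. The edges missing from problem 1 form a set $B$ as above. Giving each remaining edge the weight $1+c_t$ restores the sum. The case $s=2$ is symmetric.

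The objective (1) is now the same in both problems. At least two fifths of the points of each problem belong to the other one with the opposite label, and the claim follows. ∎

When $N$ is polynomial in $1/\rho$, Proposition 1 shows that degree $O(\rho^{-1}\ln(1/\rho))$ solves both problems. So this bound is tight up to a logarithmic factor.

## 7 CONCLUSIONS

Kveton et al. (2010) showed that manifold regularization can fail on two clusters that max-margin graph cuts separate with a linear kernel. We determine the worst-case extent of this failure for planar neighborhood graphs. At a fixed margin $\rho\le1/2$, it persists up to degree $(1+o(1))\ln n/\operatorname{artanh}\rho$ and no further. For RBF kernels of fixed width, it persists up to a superpolynomial ratio of the regularization parameters.

Several questions remain open. Our data sets are constructed, and we do not analyze independent samples from a fixed density. For grids with nearly equal weights, a logarithmic gap remains, and we prove no lower bound for exactly equal weights. We also do not know the sharp constant for nearest neighbor graphs, or the threshold for RBF widths of order $1/\sqrt{\ln n}$ and below.
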